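\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\CP}[1]{\mathcal{C}^*_{#1,d}}

\begin{document}

\title{A Short Proof of the Completely Positive Reformulation\\ of Polynomial Optimization over a Polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
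The minimization of a polynomial over a polyhedron is in general nonconvex, but it can be rewritten as a linear problem over completely positive tensors. Chen, Yan and Zhou obtained such a reformulation without slack variables. Their proof passes through an auxiliary polynomial problem, a lifted convex model and a description of that model by recession cones. We give a direct proof that needs none of these: it substitutes two polynomials into one linear identity. The proof does not assume that the minimum is attained, and it treats homogeneous and inhomogeneous objectives of every degree at once. The larger program first proposed for inhomogeneous objectives is shown to be exact in even degree and in degree one. In every other degree we give a counterexample and a correction. Finally, we determine when the copositive dual is strictly feasible, and we prove strong duality in that case without a conic duality theorem.
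\end{abstract}

\section{Introduction}

A polynomial optimization problem (POP) asks for the minimum of a polynomial under polynomial constraints. Such problems are NP-hard already for quadratic objectives and linear constraints. One way to study them is to move all the nonconvexity into a cone, so that the POP becomes a completely positive tensor program (CPTP) with the same optimal value.

In 2009, Burer \cite{Burer} did this for quadratic problems with linear equations and binary variables. Pe\~na, Vera and Zuluaga \cite{PVZ} passed from matrices to tensors and gave conditions for exactness in higher degree. Xia and Zuluaga \cite{XZ} refined those conditions by treating linear equations separately, and Kim, Kojima and Toh \cite{KKT} explained many such results through faces of convex cones. Following Nguyen's treatment of the quadratic case \cite{Nguyen}, Chen, Yan and Zhou \cite{CYZ1} handled linear inequalities by requiring a linear image of the tensor variable to be completely positive. Their main results are \cite[Theorem 5]{CYZ1} for homogeneous objectives and \cite[Theorem 6]{CYZ1} for inhomogeneous ones. The revised version \cite{CYZ2} is restricted to homogeneous objectives and improves the key lemma. Its proof is the simplest earlier one that we know, so we compare with it.

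In this paper we prove the reformulation by bounding the objective of the CPTP directly, without first determining its feasible set. The four auxiliary results on which \cite[Theorem 1]{CYZ2} rests are then no longer needed. We keep one step from that proof, namely that a vanishing sum of positively weighted squares has vanishing terms. For matrices this device appears in \cite{Burer}, and the weight used below for tensors is the one in \cite[Lemma 3]{CYZ2}. The only other ingredient is a one-line limit, familiar from the homogenization of convex sets \cite[Section 8]{Rock}. Our contribution is to show that these two steps suffice, and that they prove a stronger statement. We also show that \cite[Theorem 6]{CYZ1} is false as printed for odd degree $d\geq3$. We prove it in all other degrees and correct it in those degrees.

Section 2 fixes notation and recalls the theorem and its existing proof. Section 3 contains the new proof, followed by the inhomogeneous program and the dual problems. Section 4 concludes.

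\section{Preliminaries}

We first set up the tensor notation, and then state the reformulation to be proved.

\subsection{Basic notation}

Fix an integer $d\geq1$. Vectors are columns, $(\s,\y)$ denotes concatenation, and $\e$ is the all-ones vector of the appropriate size. Let $S^{d,k}$ be the space of real symmetric tensors of order $d$ and dimension $k$, with the entrywise inner product. For $\bu\in\R^k$, put $M_d(\bu)=\bu\circ\cdots\circ\bu\in S^{d,k}$. The completely positive cone $\CP{k}$ consists of the finite sums of tensors $M_d(\bu)$ with $\bu\in\R^k_+$.

A \emph{form} means a homogeneous polynomial of degree $d$, or zero. A form is \emph{copositive} if it is nonnegative on $\R^k_+$, and \emph{strictly copositive} if it is positive on $\R^k_+\setminus\{\0\}$. Each form $q$ has a unique coefficient tensor $\Q\in S^{d,k}$ with $q(\bu)=\langle\Q,M_d(\bu)\rangle$. We write $\langle q,\X\rangle$ for $\langle\Q,\X\rangle$.

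For $D\in\R^{l\times k}$, we abbreviate the mode product $\X\times_1D\cdots\times_dD$ to $D\cdot\X$:
\[
(D\cdot\X)_{i_1\cdots i_d}=\sum_{j_1,\dots,j_d}D_{i_1j_1}\cdots D_{i_dj_d}\,\X_{j_1\cdots j_d}.
\]
Expanding the sums gives
\[
D\cdot M_d(\bu)=M_d(D\bu),\qquad D'\cdot(D\cdot\X)=(D'D)\cdot\X,\qquad
\langle\Q,D\cdot\X\rangle=\langle D^\top\cdot\Q,\X\rangle .
\]
In particular, $D^\top\cdot\Q$ is the coefficient tensor of the form $\bu\mapsto q(D\bu)$, so
\begin{equation}\label{adj}
\langle q,\,D\cdot\X\rangle=\langle q(D\bu),\,\X\rangle .
\end{equation}

\subsection{The reformulation and its earlier proof}

Let $B\in\R^{m\times n}$ and $\bb\in\R^m$. Let $f=f_0+\cdots+f_d$ be a polynomial on $\R^n$, where $f_j$ is its homogeneous part of degree $j$. The POP is
\begin{equation}\label{pop}
v=\inf_{\x\in F}f(\x),\qquad F=\{\x\in\R^n\mid B\x\leq\bb,\ \x\geq\0\},
\end{equation}
and $F$ is assumed nonempty throughout. Fix any $\alpha\in\R^n_+$ with $\alpha^\top\x\leq1$ on $F$, for instance $\alpha=\0$, and set
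\[
\ba=(\alpha,1),\qquad A=\begin{pmatrix}\bb\ba^\top-(B,\0)\\ I_{n+1}\end{pmatrix}.
\]
For $\y\in\R^{n+1}$ we always write $\x$ for its first $n$ coordinates and $t=\ba^\top\y$. Likewise, $\x_i$ and $t_i$ belong to $\y_i$. With this convention,
\[
A\y=(t\bb-B\x,\ \y).
\]
Define the form $\hat f(\y)=\sum_{j=0}^dt^{d-j}f_j(\x)$, and consider the CPTP
\begin{equation}\label{cptp}
\begin{aligned}
\inf~&\langle\hat f,\X\rangle\\
{\rm s.t.}~&\langle t^d,\X\rangle=1,\quad A\cdot\X\in\CP{m+n+1},\quad \X\in\CP{n+1}.
\end{aligned}
\end{equation}
The coefficient tensor of $t^d$ is $M_d(\ba)$. If $f$ is homogeneous of degree $d$, then $\hat f(\y)=f(\x)$, whose tensor is that of $f$ padded with zeros. In that case (\ref{cptp}) is exactly the program of Chen, Yan and Zhou.

\begin{theorem}[{\cite[Theorem 5]{CYZ1}, \cite[Theorem 1]{CYZ2}}]\label{known}
If $f$ is homogeneous of degree $d$ and attains its minimum on $F$, then (\ref{pop}) and (\ref{cptp}) are equivalent, that is, their optimal values coincide.
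\end{theorem}

The proof in \cite{CYZ2} has the following parts.
\begin{enumerate}
\item[(a)] An asymptotic expansion shows that the objective is nonnegative on the recession cone of the feasible set (Lemma 1).
\item[(b)] Hence a POP has the same value as a lifted convex model, built from feasible points and recession directions (Proposition 1).
\item[(c)] Problem (\ref{pop}) has the same value as an auxiliary POP over $\overline F=\{\y\mid A\y\geq\0,\ t=1\}$ (Lemma 2).
\item[(d)] The recession cone of $\overline F$ is computed (Lemma 3(1)).
\item[(e)] The lifted set of $\overline F$ equals the feasible set of (\ref{cptp}) (Lemma 3(2)). For the harder inclusion, $A\cdot\X$ is contracted with $\w\circ\w\circ\e\circ\cdots\circ\e$ for each $\w\in\ker A^\top$, which places its generating vectors in the column space of $A$. A left inverse of $A$ then gives a decomposition of $\X$, whose terms are split into two classes and rescaled.
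\end{enumerate}

\section{Equivalent CPTPs for POPs with linear inequality constraints}

Subsection 3.1 proves a strengthening of Theorem \ref{known}, using only the identities of Subsection 2.1. The other two subsections deal with the inhomogeneous program and the duality claims of \cite{CYZ1}, and are not needed for that proof.

\subsection{Homogeneous and homogenized POPs}

\begin{theorem}\label{main}
For every polynomial $f$ of degree at most $d$, the optimal value of (\ref{cptp}) is $v$, whether or not $v$ is finite or attained. If $\x$ solves (\ref{pop}), then $M_d(\x,1-\alpha^\top\x)$ solves (\ref{cptp}).
\end{theorem}

\begin{proof}
For $\x\in F$, the vector $\y=(\x,1-\alpha^\top\x)$ has $t=1$ and $A\y=(\bb-B\x,\y)\geq\0$. So $M_d(\y)$ is feasible, with objective value $f(\x)$. It remains to show that $\langle\hat f,\X\rangle\geq v$ for every feasible $\X$, and for this we may take $v$ finite.

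Write $A\cdot\X=\sum_iM_d(\z_i)$ with nonzero vectors $\z_i=(\s_i,\y_i)\in\R^m_+\times\R^{n+1}_+$. By (\ref{adj}), every form $q$ in $\z=(\s,\y)$ satisfies
\begin{equation}\label{id}
\sum_iq(\z_i)=\langle q(A\y),\X\rangle .
\end{equation}
First take for $q$ the copositive form
\begin{equation}\label{h}
h(\z)=\|\s+B\x-t\bb\|^2\,(\e^\top\z)^{d-2}.
\end{equation}
Since $h(A\y)$ is identically zero, every $h(\z_i)$ vanishes, and so $t_i\bb-B\x_i=\s_i\geq\0$. (If $d=1$, then $\X$ is a vector, and this holds for the one-term decomposition $\z_1=A\X$.)

Fix $\x_0\in F$. As $\x_i\geq\0$, $t_i\geq0$ and $B\x_i\leq t_i\bb$, the point $(\x_i+\varepsilon\x_0)/(t_i+\varepsilon)$ lies in $F$ for all $\varepsilon>0$. Therefore
\begin{equation}\label{ineq}
\hat f(\y_i)=\lim_{\varepsilon\downarrow0}\sum_{j=0}^d(t_i+\varepsilon)^{d-j}f_j(\x_i+\varepsilon\x_0)
=\lim_{\varepsilon\downarrow0}\,(t_i+\varepsilon)^df\Big(\frac{\x_i+\varepsilon\x_0}{t_i+\varepsilon}\Big)\geq v\,t_i^d .
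\end{equation}
Now take $q(\z)=\hat f(\y)-vt^d$ in (\ref{id}). Since $\langle t^d,\X\rangle=1$, this gives
\[
\langle\hat f,\X\rangle-v=\sum_i\big(\hat f(\y_i)-v\,t_i^d\big)\geq0 .\qedhere
\]
\end{proof}

\begin{remark}
The substitution of $h$ is the contraction in part (e) of the earlier proof, summed over an explicit basis of $\ker A^\top$. Our first paragraph is the easy half of part (c). The remaining steps drop out for two reasons. First, (\ref{id}) evaluates the objective on the decomposition of $A\cdot\X$ itself, so $\X$ need not be decomposed. Second, (\ref{ineq}) holds for $t_i>0$ and $t_i=0$ alike, so feasible points never have to be separated from recession directions. The lifted model and both recession lemmas serve only that separation.
\end{remark}

The descriptions of the feasible and optimal sets, which precede the theorem in \cite{CYZ1,CYZ2}, can now be read off from its proof.

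\begin{corollary}\label{cor}
The feasible points of (\ref{cptp}) are the finite sums $\sum_iM_d(\y_i)$ with $A\y_i\geq\0$ and $\sum_it_i^d=1$. If $v$ is finite, such a sum is optimal if and only if $\x_i/t_i$ solves (\ref{pop}) whenever $t_i>0$, and $f_d(\x_i)=0$ whenever $t_i=0$. In particular, (\ref{cptp}) attains its value if and only if (\ref{pop}) does.
\end{corollary}

\begin{proof}
Such a sum is feasible, because $A\y_i\geq\0$ includes $\y_i\geq\0$. Conversely, for feasible $\X$ the proof above gives $A\y_i=\z_i\geq\0$. Applying (\ref{id}) to all forms in $\y$ alone gives $\X=\sum_iM_d(\y_i)$, and hence $\sum_it_i^d=1$. Inequality (\ref{ineq}) uses only $A\y_i\geq\0$, so a feasible sum is optimal exactly when (\ref{ineq}) is an equality for every $i$. This is the stated condition. The last assertion follows because some $t_i$ is positive.
\end{proof}

The converse part did not use the constraint $\X\in\CP{n+1}$, which is therefore redundant.

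\subsection{The inhomogeneous program in dimension $n+2$}

Theorem \ref{main} already reformulates every inhomogeneous problem. The program in \cite[Theorem 6]{CYZ1} homogenizes with one more coordinate instead. Write $\bu=(u_0,\y)\in\R^{n+2}$ and put
\[
g(\bu)=\sum_{j=0}^du_0^{d-j}f_j(\x).
\]
Fix an integer $r\geq1$, and define matrices $P$ and $\bar A$ by $P\bu=\y$ and $\bar A\bu=(u_0-t)\e\in\R^r$. In our notation that program is
\begin{equation}\label{big}
\begin{aligned}
\inf~&\langle g,\Y\rangle\\
{\rm s.t.}~&\langle t^d,P\cdot\Y\rangle=1,\quad\langle(u_0-t)^d,\Y\rangle=0,\\
&\bar A\cdot\Y\in\CP{r},\quad A\cdot(P\cdot\Y)\in\CP{m+n+1},\quad\Y\in\CP{n+2}.
\end{aligned}
\end{equation}

\begin{theorem}\label{inhom}
Let $d$ be even or $d=1$. Then $\Y\mapsto P\cdot\Y$ is a bijection from the feasible set of (\ref{big}) onto that of (\ref{cptp}), and it preserves objective values. Hence (\ref{big}) has optimal value $v$. The same holds for every $d\geq2$ if $(u_0-t)^d$ is replaced in (\ref{big}) by $(u_0-t)^2(\e^\top\bu)^{d-2}$.
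\end{theorem}

\begin{proof}
Define the nonnegative matrix $E$ by $E\y=(t,\y)$. Then $PE=I$, $\bar AE=0$ and $g(E\y)=\hat f(\y)$, and $u_0-t$ vanishes at $\bu=E\y$. By (\ref{adj}), if $\X$ is feasible for (\ref{cptp}), then $E\cdot\X$ is feasible for (\ref{big}) with the same objective value, and $P\cdot(E\cdot\X)=\X$.

Conversely, let $\Y=\sum_iM_d(\bu_i)$ be feasible for (\ref{big}), with nonzero $\bu_i\geq\0$ and with a single term if $d=1$. Then $P\cdot\Y$ is feasible for (\ref{cptp}). In each case of the theorem, the left side of the second equation in (\ref{big}) is a single term or a sum of nonnegative terms. So $u_0-t$ vanishes at every $\bu_i$, that is, $\bu_i=EP\bu_i$. Hence $\Y=E\cdot(P\cdot\Y)$. Theorem \ref{main} now gives the optimal value.
\end{proof}

In the remaining degrees, the unmodified program can have the wrong value.

\begin{example}
Let $d\geq3$ be odd, $n=m=1$, $B=\bb=1$, $\alpha=0$ and $f(x)=x^d+1$. Then $F=[0,1]$, and $v=1$ is attained. Here $\bu=(u_0,x,t)$ and $g=x^d+u_0^d$. Take
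\[
\Y=M_d\big(\tfrac12,0,1\big)+M_d\big(\tfrac12,0,0\big).
\]
We have $P\cdot\Y=M_d(0,1)$, so $\langle t^d,P\cdot\Y\rangle=1$ and $A\cdot(P\cdot\Y)=M_d(1,0,1)$. The two values of $u_0-t$ are $-\frac12$ and $\frac12$. As $d$ is odd, $\langle(u_0-t)^d,\Y\rangle=0$ and $\bar A\cdot\Y=0$. Thus $\Y$ is feasible for (\ref{big}), but $\langle g,\Y\rangle=2^{1-d}<v$.
\end{example}

\subsection{The copositive dual problems}

Let $d\geq2$. The conic dual of (\ref{cptp}) has as variables a number $\lambda$ and a form $U$ on $\R^{m+n+1}$:
\begin{equation}\label{dual}
\sup~\lambda\qquad{\rm s.t.}\quad U\ \text{ and }\ \hat f(\y)-\lambda t^d-U(A\y)\ \text{ are copositive}.
\end{equation}
A pair $(\lambda,U)$ is \emph{strictly feasible} if both forms are strictly copositive. In \cite{CYZ1} the term $U(A\y)$ is printed with a plus sign. The sign must be minus, since otherwise $U=\rho(\e^\top\y)^d$ with large $\rho$ would make any given $\lambda$ feasible.

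Strict feasibility and strong duality are asserted in \cite{CYZ1} and, under assumptions, in \cite{CYZ2}. The form $h$ gives a direct proof with an exact hypothesis. The compactness step below is the classical penalty argument found in Debreu \cite{Debreu}. For quadratic forms, certificates of this kind go back to Martin and Jacobson \cite{MJ}.

\begin{theorem}\label{duality}
Suppose that $v$ is finite. Then (\ref{dual}) is strictly feasible if and only if
\begin{equation}\label{rec}
f_d(\x)>0\quad\text{for all nonzero }\x\geq\0\text{ with }B\x\leq\0 .
\end{equation}
In that case (\ref{cptp}) and (\ref{dual}) both have optimal value $v$.
\end{theorem}

\begin{proof}
Let $(\lambda,U)$ be feasible. Evaluating at $\y=(\x,1-\alpha^\top\x)$ with $\x\in F$ gives $f(\x)-\lambda\geq U(A\y)\geq0$. So $\lambda\leq v$.

Suppose that $(\lambda,U)$ is strictly feasible, and let $\x$ be as in (\ref{rec}). Adding nonnegative multiples of $\x$ to a point of $F$ does not leave $F$, which forces $\alpha^\top\x=0$. Thus $\y=(\x,0)$ has $t=0$ and $A\y\geq\0$, and $f_d(\x)=\hat f(\y)>U(A\y)\geq0$.

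Conversely, assume (\ref{rec}), take any $\lambda<v$, and put $p=\hat f-\lambda t^d$. We claim that $p(\y)>0$ whenever $\y\neq\0$ and $A\y\geq\0$. If $t>0$, this holds because $\x/t\in F$. If $t=0$, then $\y=(\x,0)$ with $B\x\leq\0$, and (\ref{rec}) applies.

Let $\Delta=\{\z\geq\0\mid\e^\top\z=1\}$. A zero of $h$ in $\Delta$ has the shape $\z=A\y$ with $\y\neq\0$. By the claim, $h$ is positive on the compact set $\{\z\in\Delta\mid p(\y)\leq0\}$. Hence $p(\y)+\rho h(\z)$ is positive on $\Delta$ for some large $\rho$. For small $\delta>0$, so is
\[
U(\z)=p(\y)+\rho h(\z)-\delta(\e^\top\y)^d .
\]
Since $p(\y)-U(A\y)=\delta(\e^\top\y)^d$, the pair $(\lambda,U)$ is strictly feasible. As $\lambda<v$ was arbitrary, (\ref{dual}) has value $v$, and so does (\ref{cptp}) by Theorem \ref{main}.
\end{proof}

\begin{remark}
(1) Condition (\ref{rec}) is vacuous when $F$ is bounded. It does not follow from attainment, as $f=x_1^d$ on $F=\R^2_+$ shows.

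(2) For even $d$, Theorem \ref{duality} also holds for (\ref{big}) and its dual. That dual maximizes $\lambda$ over $\lambda,\mu\in\R$ and copositive forms $U,V$ such that
\[
g(\bu)-\lambda t^d-U(A\y)-\mu(u_0-t)^d-V(\bar A\bu)
\]
is copositive. Substituting $\bu=E\y$ turns a (strictly) feasible point of it into a (strictly) feasible point of (\ref{dual}) with the same $\lambda$. Conversely, let $(\lambda,U)$ be strictly feasible for (\ref{dual}). Then $g(\bu)-\lambda t^d-U(A\y)$ is positive at every nonzero $\bu\geq\0$ with $u_0=t$. By the compactness argument above, adding $\rho(u_0-t)^d$ makes it strictly copositive for some $\rho$. Since $V(\bar A\bu)=V(\e)(u_0-t)^d$, any strictly copositive $V$ together with $\mu=-\rho-V(\e)$ completes a strictly feasible point.
\end{remark}

\section{Conclusions}

The completely positive reformulation of a POP over a polyhedron follows from two substitutions in the identity (\ref{id}). The first shows that each generating vector satisfies the homogenized constraints, and the second adds up the resulting lower bounds. No lifted model, auxiliary problem or recession cone is needed, and neither is homogeneity of the objective or attainment of the minimum. The program in dimension $n+2$ reduces to the one in dimension $n+1$, provided that one constraint is corrected in odd degree $d\geq3$. The form used in the first substitution also supplies the dual certificates.

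\end{document}
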